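# Sharp Signal-Strength Thresholds for Semiparametric Penalized Quadratic Inference Functions with a Time-Invariant Index of Slowly Diverging Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Longitudinal genetic studies combine genotypes, which do not change between visits, with exposures that do. We determine how weak the exposure effects can be before the penalized quadratic inference function (QIF) for a partially linear single-index model loses its oracle property. We consider logistic responses, exchangeable or AR(1) basis matrices, and a time-invariant index with $K$ spline and index parameters. The $q$ exposures have coefficient vector $\gamma_0$ and are centered, isotropic and independent of the index covariates. We assume a regular spline design, $2\le q\le K$, and that $K$ and $\sqrt n\|\gamma_0\|$ are at most a small power of $n$. Near the truth, every nonzero local minimizer in $\gamma$ is then governed by the leading eigenvector of a rank-one matrix minus a Wishart matrix. With $s\ge2$ active exposures and suitable SCAD tuning, the linear part has the oracle property if and only if $n\|\gamma_0\|^2\gg K+(Ks)^{2/3}$. When $q=o(K)$, the worst-case error of the unpenalized estimator has exact order $(Kq)^{1/4}n^{-1/2}$. These results give counterexamples to two theorems of Green, Lian, Yu and Zu. Freezing $\gamma$ in the variance weights removes the threshold.

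*Keywords:* Longitudinal data; Lower bound; Oracle property; Quadratic inference function; Single-index model; Spiked random matrix.

## 1. Introduction

Cohort studies often record a disease indicator at several visits, together with genetic markers and exposures such as smoking. The markers are fixed within a subject. The exposures vary over time, and their effects may be small. It is therefore important to know how small an effect a longitudinal method can estimate reliably.

Motivated by such a study, Green et al. [11] fit generalized partially linear single-index models by penalizing the QIF of Qu et al. [18]. Let $H$ be the spline dimension, and let $p_s$ and $s$ be the numbers of active index and linear covariates. Their Theorem 3 asserts the oracle property under a condition that requires the nonzero linear coefficients to dominate $(H+p_s+s)/\sqrt n$. Inactive covariates enter only through logarithms. Their Theorem 2 asserts root-$n$ normality of the oracle estimator with no condition on signal strength. Experience with penalized likelihood suggests that a signal well above $\sqrt{\log q/n}$ should suffice for $q$ linear covariates.

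We show that this expectation is false, and we find the exact requirement in a logistic submodel with a time-invariant index. The design conditions are given in Section 4. They allow the dimensions and $\sqrt n\|\gamma_0\|$ to grow as a small power of $n$. Let $K=H+p-1$, where $p$ counts all index covariates, active or not. For $2\le s\le q\le K$, the oracle property of the linear part is equivalent to

$$n\|\gamma_0\|^2\gg K+(Ks)^{2/3}.$$

Thus, for fixed $q$, nonzero coefficients of comparable size and $p=p_s$, the requirement $K/\sqrt n$ in [11] can be lowered to $\sqrt{K/n}$ and no further. Below the threshold even the unpenalized estimator fails. For $q=o(K)$ its worst-case error is the geometric mean of the parametric rate $\sqrt{q/n}$ and the nuisance rate $\sqrt{K/n}$.

Existing QIF theory in diverging dimension, including Cho and Qu [7] and Wang et al. [19], gives sufficient conditions and relies on eigenvalue bounds for the weighting matrix. That this matrix can be singular in common designs is known (Han and Song [12]). For general moment models of fixed dimension, Andrews and Guggenberger [2] and Grant and Smith [10] study tests under singular variance. Our rescaling of vanishing moments is related to the expansion in [10]. Moreira et al. [14] show that a continuously updated criterion can jump downward where the rank drops. Our question is how far the influence of such a point extends as the nuisance dimension grows. We obtain failures when the weighting matrix is invertible at the truth and $\gamma_0$ is a diverging number of standard errors from the singular point.

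The limiting problem resembles limited information maximum likelihood (Anderson and Rubin [1]) with many weak instruments. The scales $\sqrt K$ and $K$ also occur there (Chao and Swanson [6], Newey and Windmeijer [16]). Here the parameter is strongly identified, and the loss comes from the criterion itself. Our analysis uses the known transition for spiked matrices (Baik et al. [4], Benaych-Georges and Nadakuditi [5]). The term $(Ks)^{2/3}$ reflects an eigenvector bias of the kind studied by Koltchinskii and Lounici [13]. The contribution is the reduction of the semiparametric QIF to this matrix problem, and the sharp thresholds that follow.

## 2. Quadratic Inference Function with a Time-Invariant Index

### 2.1. Model

We observe $n$ i.i.d. subjects at a fixed number $T\ge2$ of visits. Their common distribution may depend on $n$. Subject $i$ has responses $Y_i\in\{0,1\}^T$, time-invariant covariates $X_i\in\mathbb R^p$, and a $T\times q$ matrix $Z_i$ with rows $Z_{it}^{\rm T}$. The model is

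$$E(Y_{it}\mid X_i,Z_i)=\mu\{\eta_0(X_i^{\rm T}\beta_0)+Z_{it}^{\rm T}\gamma_0\},\qquad \mu(x)=e^x/(1+e^x),\tag{1}$$

with $\|\beta_0\|=1$ and $\beta_{01}>0$. Put $\sigma=\dot\mu^{1/2}$ and $b=\dot\sigma/\sigma=1/2-\mu$.

Let $G$ be a spline basis of size $H$ with nonrandom knots. Delete the first component of $\beta$ and write

$$\nu=(\theta,\beta^{(-1)})\in\mathbb R^K,\qquad f_\nu(X)=G(X^{\rm T}\beta)^{\rm T}\theta,\qquad v_\nu(X)=\nabla_\nu f_\nu(X).$$

### 2.2. Quadratic Inference Function and Estimation

Let $\mu_i(\nu,\gamma)$ have entries $\mu\{f_\nu(X_i)+Z_{it}^{\rm T}\gamma\}$, and let $A_i(\nu,\gamma)$ be the diagonal matrix of the corresponding variances. Put $V_i=(\mathbf 1v_\nu(X_i)^{\rm T},Z_i)$. Given basis matrices $M_1,\dots,M_m$, the criterion of [11] is

$$Q_n(\nu,\gamma)=\bar g^{\rm T}W_n^{-1}\bar g,\qquad g_i=\big\{V_i^{\rm T}A_i^{1/2}M_\ell A_i^{-1/2}(Y_i-\mu_i)\big\}_{\ell\le m},\tag{2}$$

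where $\bar g=n^{-1}\sum_ig_i$ and $W_n=n^{-1}\sum_ig_ig_i^{\rm T}$. Where $W_n$ is singular we use the Moore–Penrose inverse. Then $nQ_n$ is the squared length of the projection of the $n$-vector of ones on the column space of $(g_1,\dots,g_n)^{\rm T}$. Hence invertible linear transformations of the score leave $Q_n$ unchanged.

Both bases described in [11] span a matrix $L$ with $L\mathbf 1=0$. For the exchangeable basis, $L=TI-\mathbf 1\mathbf 1^{\rm T}$. For the three-matrix AR(1) basis with $T\ge3$, $L=2I-M_2-M_3$. The $K$ score components that pair $\nu$ with $L$ vanish at $\gamma=0$, and nearby they are approximately

$$b(f_\nu)\,v_\nu\,\gamma^{\rm T}Z_i^{\rm T}L(Y_i-\mu_i).$$

Since $Q_n$ ignores their scale, they contribute noise that depends on the direction of $\gamma$.

## 3. Penalized Quadratic Inference Function

The penalized criterion is

$$Q_P(\nu,\gamma)=Q_n(\nu,\gamma)+\sum_{j\le p}\pi_{\lambda_p}(|\beta_j|)+\sum_{j\le q}\pi_{\lambda_q}(|\gamma_j|).\tag{3}$$

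Here $\pi_\lambda$ is the SCAD penalty of Fan and Li [9]. It equals $\lambda x$ on $[0,\lambda]$, is constant on $[3.7\lambda,\infty)$, and takes values in $[0,3\lambda^2]$.

We also consider a frozen criterion $Q_n(\nu,\gamma;\gamma')$. It is (2) with $A_i$ evaluated at $(\nu,\gamma')$ and $\mu_i$ at $(\nu,\gamma)$. Thus $Q_n(\nu,\gamma)=Q_n(\nu,\gamma;\gamma)$.

## 4. Asymptotic Properties

Let $N=n^\kappa$ with $0<\kappa\le\kappa_0$, where $\kappa_0$ is a sufficiently small absolute constant. Write $\sigma_0$ and $b_0$ for $\sigma$ and $b$ evaluated at $\eta_0(X^{\rm T}\beta_0)$. All theorems in this section assume the following.

**(C1)** $M_1=I,M_2,\dots,M_m$ are fixed, symmetric and linearly independent. The matrices in their span that annihilate $\mathbf 1$ form a one-dimensional space. After a change of basis, $M_m=L$ spans it.

**(C2)** $\eta_0$ is uniformly bounded and $\mathrm{Corr}(Y_i\mid X_i,Z_i)=R$. The matrix $Z_i$ is independent of $X_i$, has uniformly bounded entries of mean zero, and satisfies $E(Z_{itj}Z_{it'k})=\Gamma_{tt'}1\{j=k\}$. The matrices $R$ and $\Gamma$ are fixed and positive definite.

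**(C3)** $2\le q\le K\le N$ and $\sqrt n\|\gamma_0\|\le N$.

**(C4)** There is $\nu_0$ such that, almost surely, $|f_{\nu_0}(X)-\eta_0(X^{\rm T}\beta_0)|\le Nn^{-1/2}$, and $\nu\mapsto v_\nu(X)$ is bounded by $N$ and $N$-Lipschitz on $\{\sqrt n\|\nu-\nu_0\|\le N^2\}$.

**(C5)** With $v_0=v_{\nu_0}(X)$, we have $\lambda_{\min}\{\mathrm{Cov}(b_0v_0)\}\ge1/N$.

The working correlation need not be correct. Both bases in Section 2.2 satisfy (C1), and Section 5 verifies all conditions for an explicit spline design. We work in the neighborhood

$$\mathcal N=\{(\nu,\gamma):\sqrt n\|\nu-\nu_0\|\le N^2,\ \sqrt n\|\gamma\|<N^2\}.$$

Define $\psi_\ell=\mathrm{tr}(M_\ell\Gamma)$, $\Psi_{\ell k}=\mathrm{tr}(M_\ell RM_k\Gamma)$, and

$$\mathcal I=E(\sigma_0^2)\,\psi^{\rm T}\Psi^{-1}\psi,\qquad h=\sqrt{n\mathcal I}\,\gamma,\qquad h_0=\sqrt{n\mathcal I}\,\gamma_0,\qquad \Lambda=\|h_0\|^2.$$

The scalar $\mathcal I$ is bounded away from zero and infinity. Standard QIF theory predicts that $\hat h-h_0$ is approximately $N(0,I_q)$. We write $a_n\asymp_p b_n$ when both $a_n/b_n$ and $b_n/a_n$ are $O_p(1)$.

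**Theorem 1.** *(Eigenvector representation.) On a suitable probability space there are a vector $\xi\sim N(h_0,I_q)$ and an independent $K\times q$ standard Gaussian matrix $\Xi$ with the following property. Let $e$ be a leading unit eigenvector of $\xi\xi^{\rm T}-\Xi^{\rm T}\Xi$. With probability approaching one:*

*(i) $W_n$ is invertible at all points of $\mathcal N$ with $\gamma\ne0$, and $Q_n$ has a local minimizer with $\gamma\neq0$ in the interior of $\mathcal N$.*

*(ii) Whenever $(\hat\nu,\hat\gamma)\in\mathcal N$ and $\hat\gamma\ne0$ is a local minimizer of $Q_n(\hat\nu,\cdot)$,*

$$\|\hat h-ee^{\rm T}\xi\|\le n^{-1/10}.$$

Part (ii) holds however $\hat\nu$ is obtained. In the next two theorems, $\hat\gamma$ is any estimator of the kind in (ii).

**Theorem 2.** *(Exact worst-case rate.)*

*(i) $\|\hat\gamma-\gamma_0\|=O_p\{(Kq)^{1/4}n^{-1/2}\}$.*

*(ii) If $q=o(K)$ and $\Lambda\asymp\sqrt{Kq}$, then $\|\hat\gamma-\gamma_0\|\asymp_p(Kq)^{1/4}n^{-1/2}$.*

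*(iii) If also $q\to\infty$ and $\Lambda/\sqrt{Kq}\to\tau\in(0,\infty)$, then*

$$\frac{n\mathcal I\|\hat\gamma-\gamma_0\|^2}{\sqrt{Kq}}\xrightarrow{p}\min(\tau,1/\tau),\qquad \cos^2\angle(\hat\gamma,\gamma_0)\xrightarrow{p}(1-\tau^{-2})_+.$$

For $\tau\le1$ the estimate is asymptotically orthogonal to the truth, although the signal-to-noise ratio $\Lambda/q$ diverges.

**Theorem 3.** *(Threshold for asymptotic normality.) We have $\sqrt{n\mathcal I}\,a^{\rm T}(\hat\gamma-\gamma_0)\xrightarrow{d}N(0,1)$ for every sequence of unit vectors $a$ if and only if*

$$\Lambda/\{K+(Kq)^{2/3}\}\to\infty.\tag{4}$$

*If $q$ is fixed, $K\to\infty$, $K/\Lambda\to\tau\in[0,\infty)$ and $\gamma_0/\|\gamma_0\|\to u_0$, then*

$$\hat h-h_0\xrightarrow{d}N\{0,\ I+\tau(I-u_0u_0^{\rm T})\}.$$

Next let $\mathcal A$ be the support of $\gamma_0$, with $s=|\mathcal A|\ge2$. We use tuning parameters satisfying

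$$\sqrt{\log q/n}\ll\lambda_q\ll\min_{j\in\mathcal A}|\gamma_{0j}|,\qquad np\lambda_p^2\le N^2.\tag{5}$$

A criterion has the *oracle property for the linear part* if some estimator is, with probability approaching one, a local minimizer lying in $\mathcal N$, and satisfies:

- (a) $P(\hat\gamma_j=0\text{ for all }j\notin\mathcal A)\to1$;
- (b) $\max_{j\in\mathcal A}|\hat\gamma_j/\gamma_{0j}-1|\xrightarrow{p}0$;
- (c) $a^{\rm T}(\hat h-h_0)_{\mathcal A}\xrightarrow{d}N(0,1)$ for every sequence of unit vectors $a\in\mathbb R^s$.

**Theorem 4.** *(Threshold for the oracle property.) Assume (5).*

*(i) $Q_P$ has the oracle property for the linear part if and only if $\Lambda/\{K+(Ks)^{2/3}\}\to\infty$.*

*(ii) Let $\tilde\gamma$ be any vector, possibly data dependent, with $P(0<\sqrt n\|\tilde\gamma\|\le N^2)\to1$. If $Q_n(\nu,\gamma;\tilde\gamma)$ replaces $Q_n(\nu,\gamma)$ in (3), the property holds with no further condition on $\Lambda$.*

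The last theorem applies to other penalties as well. It uses the Moore–Penrose value of $Q_n$ at $\gamma=0$.

**Theorem 5.** *(Lower bound for arbitrary penalties.) Let $\mathcal E_n$ be the event that $Q_n(\nu,0)<Q_n(\nu,\gamma)$ for all $(\nu,\gamma)\in\mathcal N$ with $\gamma\ne0$. Then*

$$P(\mathcal E_n)=P\{\chi_q^2(\Lambda)<\chi^2_{K-q+1}\}+o(1),$$

*where the two variables are independent and $\Lambda$ is the noncentrality parameter. If $q=o(K)$, this tends to one when $\limsup\Lambda/K<1$ and to zero when $\liminf\Lambda/K>1$.*

On $\mathcal E_n$, every minimizer over $\mathcal N$ of $Q_n+P_1(\nu)+P_2(\gamma)$ has $\hat\gamma=0$, provided $P_2(\gamma)\ge P_2(0)$. This covers SCAD, the LASSO and BIC-type penalties with any tuning.

## 5. An Explicit Example

Let $U_1,\dots,U_p$ be independent and uniform on $[-1,1]$, and put

$$X=\Big(\tfrac{U_1+U_2}{\sqrt2},\tfrac{U_1-U_2}{\sqrt2},U_3,\dots,U_p\Big)^{\rm T},\qquad \beta_0=\tfrac1{\sqrt2}(1,1,0,\dots,0)^{\rm T}.$$

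The index is $U_1$. Let $\eta_0$ be smooth and compactly supported, with $\eta_0(x)=x+x^3$ on $[-1,1]$. The entries of $Z_i$ are independent random signs, independent of $X_i$. The responses are conditionally independent, and the basis matrices are $I$ and $TI-\mathbf 1\mathbf 1^{\rm T}$. Let $G$ be $\sqrt H$ times the cubic B-spline basis with equally spaced knots on $[-1,1]$, with the end pieces continued as polynomials.

**Proposition 1.** *If (C3) holds and $H+p\le N^{1/5}$, this design satisfies (C1)–(C5) for large $n$. Now take $H\asymp n^{\kappa/40}$, $q=2$ and $\gamma_{01}=\gamma_{02}$, so that the rate in [11] is $r_n\asymp\sqrt{H/n}$ for a sufficiently large smoothness order.*

*(i) If $p=2$ and $\sqrt n\gamma_{01}=H^{1/4}$, all assumptions of Theorem 2 of [11] hold. Yet every $r_n$-consistent local minimizer of $Q_n$ has $\sqrt n\|\hat\gamma-\gamma_0\|\asymp_pH^{1/4}$.*

*(ii) If $p=H^6$, $\sqrt n\gamma_{01}=H^{3/2}$ and $\lambda_p=\lambda_q=H^{5/4}/\sqrt n$, all assumptions of Theorem 3 of [11] hold. Yet $Q_P$ has no $r_n$-consistent local minimizer.*

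Those two theorems therefore need an additional assumption. Their proofs treat the inverse weighting matrix as bounded, which does not follow from assumptions (A1)–(A9) of [11].

## 6. Conclusion

In the model studied here, each spline coefficient and each time-invariant covariate adds noise to the estimated direction of the time-varying effects. This determines the worst-case rate and the signal strength needed for the oracle property. Freezing $\gamma$ in the variance weights removes the effect.

The results are local and concern the linear coefficients. We have not optimized $\kappa_0$, and the sufficiency statements are not claimed in ultra-high dimension. The lower bounds concern minimizers of (2) and (3). An iteration that ignores derivatives of the weights, or deletes score components, may compute a different estimator.

## 7. Technical Proofs

Section 7.1 proves Theorem 1, Section 7.2 proves Theorems 2 and 3, Section 7.3 proves Theorems 4 and 5, and Section 7.4 treats the example.

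An exponent $C$ in $N^C$ is an absolute constant. Only finitely many occur, and we choose $\kappa_0$ so that $N^C\le n^{1/100}$ for all of them. Multiplicative constants may depend on the fixed quantities in (C1) and (C2). We abbreviate "with probability approaching one" as w.p.a.1, and write

$$S=\Xi^{\rm T}\Xi,\qquad D=\xi\xi^{\rm T}-S,\qquad z=\xi-h_0,\qquad h^\circ=ee^{\rm T}\xi.$$

Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

### 7.1. Proof of the Eigenvector Representation

Write $h=xu$ with $\|u\|=1$ and $x\ne0$. By Lemma 1 below, w.p.a.1 $W_n$ is invertible at all such points of $\mathcal N$, and

$$nQ_n(\nu,\gamma)=c_n(\nu)+\|\xi\|^2+(x-u^{\rm T}\xi)^2-u^{\rm T}Du+\rho(\nu,xu,xu,u).\tag{6}$$

The remainder $\rho$ and its first two derivatives in the last three arguments are bounded by $n^{-1/8}$. The right side of (6) is also defined at $x=0$.

We first bound the spectral gap. Let $e_*$ be a unit eigenvector of $S$ for its smallest eigenvalue. Interlacing gives $\lambda_2(D)\le-\lambda_{\min}(S)$, while $\lambda_1(D)\ge(e_*^{\rm T}\xi)^2-\lambda_{\min}(S)$. Also $(e^{\rm T}\xi)^2=\lambda_1(D)+e^{\rm T}Se$. Given $S$, the variable $e_*^{\rm T}\xi$ is normal with variance one. Hence, w.p.a.1,

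$$\min\{\lambda_1(D)-\lambda_2(D),\ (e^{\rm T}\xi)^2\}\ge(e_*^{\rm T}\xi)^2\ge N^{-2}.\tag{7}$$

Fix $\nu$, and let $(\hat x,\hat u)$ be an interior local minimizer of the right side of (6). Differentiating in $x$ gives $|\hat x-\hat u^{\rm T}\xi|\le n^{-1/8}$. Choose the sign of $e$ so that $\hat u=e\cos\phi_0+e'\sin\phi_0$, where $\phi_0\in[0,\pi/2]$ and $e'\perp e$ is a unit vector. Consider the curve

$$u(\phi)=e\cos\phi+e'\sin\phi,\qquad x(\phi)=\hat x+\{u(\phi)-\hat u\}^{\rm T}\xi.$$

Along it, (6) equals a constant plus $\Delta\sin^2\phi+\rho$, with $\Delta\ge N^{-2}$ by (7). The first two derivatives of $\rho$ along the curve at $\phi_0$ are at most $\delta=N^Cn^{-1/8}$. The first and second order conditions give

$$\Delta\sin2\phi_0\le\delta,\qquad 2\Delta\cos2\phi_0\ge-\delta.$$

Since $N^2\delta\to0$, these force $\phi_0\le N^2\delta$. Therefore

$$\|\hat u-e\|+\|\hat x\hat u-h^\circ\|\le N^Cn^{-1/8},\tag{8}$$

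which proves (ii).

For existence, minimize the right side of (6) over the compact set

$$\sqrt n\|\nu-\nu_0\|\le N^2,\qquad |x|\le\sqrt{\mathcal I}N^2,\qquad \|u\|=1.$$

Comparison with $(\nu_0,\hat x,\hat u)$ and Lemma 1(d) show that $\hat\nu$ is interior. Since $\|\xi\|=O_p(N)$, comparison with $(\hat\nu,\hat u^{\rm T}\xi,\hat u)$ shows that $\hat x$ is interior. Then (7) and (8) give $\hat x\ne0$, so this point is a local minimizer of $Q_n$. □

**Lemma 1.** *Let $\mathcal D$ be the set of $(\nu,h,h',u)$, with $h'=\sqrt{n\mathcal I}\gamma'$, such that $\|\nu-\nu_0\|$, $\|\gamma\|$ and $\|\gamma'\|$ are at most $N^2n^{-1/2}$ and $1/2\le\|u\|\le2$. There are $\xi,\Xi$ distributed as in Theorem 1 and random functions $c_n,\rho$ such that, w.p.a.1, both functions are continuous and the following hold on $\mathcal D$.*

*(a) $\rho$ and its first two derivatives in $(h,h',u)$ are bounded in norm by $n^{-1/8}$.*

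*(b) If $\|u\|=1$ and $h'$ is a nonzero multiple of $u$, the weighting matrix is invertible and*

$$nQ_n(\nu,\gamma;\gamma')=c_n(\nu)+\|h-\xi\|^2+u^{\rm T}Su+\rho(\nu,h,h',u).$$

*(c) $|nQ_n(\nu,0)-c_n(\nu)-\|\xi\|^2|\le n^{-1/8}$.*

*(d) $c_n(\nu)-c_n(\nu_0)\ge cN^3$ when $\sqrt n\|\nu-\nu_0\|=N^2$.*

**Proof of Lemma 1.** For a function $F$ on $\mathcal D$, write $F=O_*(a)$ if $F$ and its first two derivatives in $(h,h',u)$ have Frobenius norm at most $N^Ca$, uniformly on $\mathcal D$. For one subject this is meant almost surely, and for sums over subjects w.p.a.1. By the product rule, $O_*(a)O_*(a')=O_*(aa')$.

*Step 1: rescaling the score.* Drop the subject index and put $A=A(\nu,\gamma')$. Define

$$\bar w=\frac{E(\sigma_0^2b_0v_0)}{E\sigma_0^2},\qquad w=b_0v_0-\bar w,\qquad d_t=Z_t^{\rm T}u\int_0^1\dot\sigma(f_\nu+yZ_t^{\rm T}\gamma')\,dy,$$

and the stacked matrices

$$B=\begin{pmatrix}(v_\nu\mathbf 1^{\rm T}A^{1/2}M_\ell A^{-1/2})_{\ell<m}\\ (Z^{\rm T}A^{1/2}M_\ell A^{-1/2})_{\ell\le m}\\ v_\nu d^{\rm T}LA^{-1/2}-\bar wu^{\rm T}Z^{\rm T}A^{1/2}LA^{-1/2}\end{pmatrix},\qquad B_0=\begin{pmatrix}(v_0\mathbf 1^{\rm T}M_\ell)_{\ell<m}\\ (Z^{\rm T}M_\ell)_{\ell\le m}\\ wu^{\rm T}Z^{\rm T}L\end{pmatrix}.$$

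Let $g^*=B\{Y-\mu(\nu,\gamma)\}$. Let $\bar g^*$, $W^*$ and $Q^*$ be the corresponding mean, weighting matrix and QIF.

If $\gamma'=x'u$, then $A^{1/2}\mathbf 1=\sigma(f_\nu)\mathbf 1+x'd$. Since $\mathbf 1^{\rm T}L=0$, the third block of $g^*$ is obtained by dividing the $(\nu,L)$ block of the score by $x'$ and subtracting a linear function of the $(\gamma,L)$ block. For $x'\ne0$ this transformation is invertible, so $Q^*=Q_n(\nu,\gamma;\gamma')$. At $\gamma=\gamma'=0$ the $(\nu,L)$ block vanishes, so $Q_n(\nu,0)$ is the QIF of the first two blocks of $g^*$.

*Step 2: uniform expansion.* Put $\epsilon=Y-E(Y\mid X,Z)$ and $\delta_\nu=f_\nu(X)-\eta_0(X^{\rm T}\beta_0)$. On $\mathcal D$, all linear predictors are within $N^Cn^{-1/2}$ of the bounded quantity $\eta_0(X^{\rm T}\beta_0)$. Each derivative in $h$ or $h'$ contributes a factor $n^{-1/2}$, and $B$ is affine in $u$. Taylor's formula and (C4) give

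$$B_0=O_*(1),\qquad B-B_0=O_*(n^{-1/2}),$$

$$Y-\mu(\nu,\gamma)=\epsilon-\sigma_0^2\{\delta_\nu\mathbf 1+Z(\gamma-\gamma_0)\}+O_*(n^{-1}).$$

Also $\mathrm{Cov}(\epsilon\mid X,Z)=\sigma_0^2R+O_*(n^{-1/2})$.

Let $F_i=g_i^*-B_{0i}\epsilon_i$ with $a=n^{-1/2}$, or $F_i=g_i^*g_i^{*\rm T}$ with $a=1$. In both cases $F_i=O_*(a)$. The entries of $F_i$ and of its first two derivatives are Lipschitz in all arguments, with constants polynomial in $n$. A net of $\mathcal D$ with polynomially small mesh has log-cardinality $O(N\log n)$. Hoeffding's inequality and a union bound therefore give

$$n^{-1}\sum_i(F_i-EF_i)=O_*(an^{-1/2}).$$

Since $E(B\epsilon)=0$, it follows that

$$W^*=\Omega+O_*(n^{-1/2}),\qquad \Omega=E(\sigma_0^2B_0RB_0^{\rm T}),$$

$$\sqrt n\,\bar g^*=n^{-1/2}\sum_iB_{0i}\epsilon_i-\sqrt n\,E[\sigma_0^2B_0\{\delta_\nu\mathbf 1+Z(\gamma-\gamma_0)\}]+O_*(n^{-1/2}).\tag{9}$$

*Step 3: separating the blocks.* Use the independence of $X$ and $Z$, together with $EZ=0$ and $E(\sigma_0^2w)=0$. Then $\Omega$ is block diagonal, with blocks

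$$\Omega_1=\Phi\otimes C_v,\qquad \Omega_2=E(\sigma_0^2)\Psi\otimes I_q,\qquad \Omega_3=\|u\|^2\Psi_{mm}C_w.$$

Here $\Phi=(\mathbf 1^{\rm T}M_\ell RM_k\mathbf 1)_{\ell,k<m}$, $C_v=E(\sigma_0^2v_0v_0^{\rm T})$ and $C_w=E(\sigma_0^2ww^{\rm T})$. By (C1), $\Phi$ and $\Psi$ are Gram matrices of linearly independent families. Both $C_v$ and $C_w$ dominate a constant multiple of $\mathrm{Cov}(b_0v_0)$. Thus $\lambda_{\min}(\Omega)\ge c/N$, the matrix $W^*$ is invertible, and $W^{*-1}=\Omega^{-1}+O_*(n^{-1/2})$.

Let $\zeta_1,\zeta_2$ be the first two blocks of $n^{-1/2}\sum_iB_{0i}\epsilon_i$, and let $k_0=(\mathbf 1^{\rm T}M_\ell\mathbf 1)_{\ell<m}\ne0$. The same identities show that the three blocks of the main term in (9) are

$$\zeta_1-\sqrt n\,k_0\otimes E(\sigma_0^2\delta_\nu v_0),\qquad \zeta_2-E(\sigma_0^2)\,\psi\otimes\sqrt n(\gamma-\gamma_0),\qquad n^{-1/2}\sum_iw_i\epsilon_i^{\rm T}LZ_iu.$$

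Put $M_*=\sum_\ell(\Psi^{-1}\psi)_\ell M_\ell$, and define

$$z_n=(n\mathcal I)^{-1/2}\sum_iZ_i^{\rm T}M_*\epsilon_i,\qquad \Xi_n=(n\Psi_{mm}C_w)^{-1/2}\sum_iw_i\epsilon_i^{\rm T}LZ_i,$$

$$c_n(\nu)=\|\Omega_1^{-1/2}\{\zeta_1-\sqrt n\,k_0\otimes E(\sigma_0^2\delta_\nu v_0)\}\|^2+\zeta_2^{\rm T}\Omega_2^{-1}\zeta_2-\|z_n\|^2.$$

Completing the square in the second block gives

$$nQ^*=c_n(\nu)+\|h-h_0-z_n\|^2+\|\Xi_nu\|^2/\|u\|^2+O_*(n^{-1/2}).\tag{10}$$

For the QIF of the first two blocks, the same formula holds without the third term.

*Step 4: Gaussian coupling.* We use Yurinskii's coupling (Pollard [17], Chapter 10, Theorem 10). Let $y_i$ be independent centered vectors in $\mathbb R^k$, and put $\varpi=k\delta^{-3}\sum_iE\|y_i\|^3$. Then $\sum_iy_i$ can be coupled within distance $3\delta$ of a centered Gaussian vector with the same covariance, except with probability $C\varpi(1+|\log\varpi|/k)$.

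The vector $(z_n,\mathrm{vec}\,\Xi_n)$ is such a sum, with $k=q(K+1)$ and $\sum_iE\|y_i\|^3\le N^Cn^{-1/2}$. By (C2) and $E(\sigma_0^2w)=0$, its covariance is $I+O(N^Cn^{-1/2})$. Take $\delta=n^{-1/7}$, so that $\varpi\to0$, and standardize the Gaussian vector. This gives a standard Gaussian $(z,\Xi)$ within $4n^{-1/7}$ of $(z_n,\Xi_n)$ w.p.a.1. Substitution in (10) leaves a remainder $O_*(n^{-1/7})$, which proves (a)–(c).

For (d), write $\delta_\nu=v_0^{\rm T}(\nu-\nu_0)+\delta'_\nu$. By (C4), $|\delta_\nu'|\le2Nn^{-1/2}$. Bessel's inequality then gives $\sqrt n\|C_v^{-1/2}E(\sigma_0^2\delta'_\nu v_0)\|\le2N$. Also $\|\Omega_1^{-1/2}\zeta_1\|=O_p(\sqrt K)$. On the boundary, $\sqrt n\|C_v^{1/2}(\nu-\nu_0)\|\ge cN^{3/2}$. So the first norm in $c_n$ is $O_p(N)$ at $\nu_0$ and at least $cN^{3/2}-O_p(N)$ on the boundary. □

### 7.2. Proof of the Convergence Rate and the Normality Threshold

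By Theorem 1 it suffices to study $h^\circ$. Choose the sign of $e$ so that

$$e=\bar\xi\cos\vartheta+\omega\sin\vartheta,\qquad \bar\xi=\xi/\|\xi\|,$$

where $\vartheta\in[0,\pi/2]$ and $\omega\perp\xi$ is a unit vector. The law of $S$ is orthogonally invariant. Hence, given $(\xi,\vartheta)$, the vector $\omega$ is uniform on the unit sphere of $\xi^\perp$. We have the identity

$$h^\circ-h_0=z-\alpha_1\bar\xi+\alpha_2\omega,\qquad \alpha_1=\|\xi\|\sin^2\vartheta,\quad \alpha_2=\|\xi\|\sin\vartheta\cos\vartheta.\tag{11}$$

Also $\|\xi\|^2\asymp_p\Lambda+q$, and Lemma 2 below shows that

$$\sin\vartheta\asymp_p\min\{1,\ \sqrt{Kq}/(\Lambda+q)\}.\tag{12}$$

**Proof of Theorem 2.** By (11) and (12),

$$\|h^\circ-\xi\|^2=\|\xi\|^2\sin^2\vartheta\asymp_p\min\{\Lambda+q,\ Kq/(\Lambda+q)\}\le\sqrt{Kq}.$$

Since $\|z\|^2=O_p(q)$, parts (i) and (ii) follow. In (iii), $\|z\|=o_p(\|h_0\|)$, so the limits follow from Lemma 2(c). □

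**Proof of Theorem 3.** Let $a_1,\dots,a_q$ be an orthonormal basis with $h_0=\sqrt\Lambda a_1$. We first show that each side of the equivalence implies

$$\Lambda/\sqrt{Kq}\to\infty.\tag{13}$$

For (4) this holds because $q\le K$. Suppose instead that normality holds along every sequence of unit vectors. Fatou's lemma gives $\min_{j\ge2}E(a_j^{\rm T}h^\circ)^2\ge1-o(1)$. Applied along subsequences on which $\Lambda$ converges in $[0,\infty]$, it also gives $E(a_1^{\rm T}h^\circ)^2\ge\{1-o(1)\}(\Lambda+1)$. Thus

$$E(\|\xi\|^2\sin^2\vartheta)=E\|\xi\|^2-E\|h^\circ\|^2=o(\Lambda+q).$$

Hence $\sin\vartheta\to0$ in probability. Now (12) and $q\le\sqrt{Kq}$ give (13).

Under (13) we have $\|\xi\|^2/\Lambda\to1$, $a_1^{\rm T}\bar\xi\to1$ and $\vartheta\to0$ in probability, and

$$\alpha_1\asymp_pKq/\Lambda^{3/2},\qquad \alpha_2\asymp_p\sqrt{Kq/\Lambda}.\tag{14}$$

For any nonrandom unit vector $a$, $a^{\rm T}\omega=O_p(q^{-1/2})$. So (4) and (11) give $a^{\rm T}(h^\circ-h_0)=a^{\rm T}z+o_p(1)$. This proves sufficiency.

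For necessity, first take $a=a_2$. Then

$$a_2^{\rm T}(h^\circ-h_0)=a_2^{\rm T}z+J_n+o_p(1),\qquad J_n=\alpha_2a_2^{\rm T}\omega.$$

Since $a_2^{\rm T}\bar\xi\to0$, we have $|a_2^{\rm T}\omega|\asymp_pq^{-1/2}$, and so $|J_n|\asymp_p\sqrt{K/\Lambda}$. Given $\xi$, the variable $J_n$ is symmetric. It is tight by the assumed normality. Any subsequential limit $(z_*,J)$ of $(a_2^{\rm T}z,J_n)$ has the same law as $(z_*,-J)$, and both $z_*$ and $z_*+J$ are standard normal. Comparing second moments gives $J=0$. Hence $K/\Lambda\to0$.

Now take $a=a_1$. Then

$$a_1^{\rm T}(h^\circ-h_0)=a_1^{\rm T}z-\alpha_1\{1+o_p(1)\}+o_p(1).$$

As $\alpha_1\ge0$, comparing means in a subsequential limit gives $\alpha_1\to0$ in probability. By (14), $Kq/\Lambda^{3/2}\to0$. This proves (4).

For the last assertion, $\vartheta\to0$ by (12). Lemma 2(a) then gives

$$\xi-h^\circ=P_{\bar\xi}S\bar\xi/\|\xi\|+o_p(1).$$

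Given $\xi$, the first term has the law of $\chi_KP_{\bar\xi}z'/\|\xi\|$. It therefore converges to $N\{0,\tau(I-u_0u_0^{\rm T})\}$, independently of $z$. □

**Lemma 2.** *Write $P_a=I-aa^{\rm T}$ and $\tilde S=S-KI$.*

*(a) $\|\tilde S\|=O_p(\sqrt{Kq})$ and $\|(e^{\rm T}\xi)(\xi-h^\circ)-P_{\bar\xi}S\bar\xi\|\le3\|\tilde S\|\sin\vartheta$. Given $\xi$, the vector $P_{\bar\xi}S\bar\xi$ has the law of $\chi_KP_{\bar\xi}z'$, where $z'\sim N(0,I_q)$ is independent of $\chi_K$.*

*(b) Relation (12) holds.*

*(c) Under the conditions of Theorem 2(iii), $\cos^2\vartheta\to(1-\tau^{-2})_+$ in probability.*

**Proof of Lemma 2.** (a) With probability at least $1-2\exp(-y^2/2)$, all singular values of $\Xi$ lie within $\sqrt q+y$ of $\sqrt K$ (Davidson and Szarek [8], Theorem II.13). On that event,

$$\|\tilde S\|\le2\sqrt K(\sqrt q+y)+(\sqrt q+y)^2.\tag{15}$$

The equation $P_eDe=0$ reads $(e^{\rm T}\xi)(\xi-h^\circ)=P_e\tilde Se$. Now use $P_{\bar\xi}\tilde S\bar\xi=P_{\bar\xi}S\bar\xi$, $\|P_e-P_{\bar\xi}\|=\sin\vartheta$ and $\|e-\bar\xi\|\le\sqrt2\sin\vartheta$. The distributional claim holds because $\Xi\bar\xi$ and $\Xi P_{\bar\xi}$ are independent given $\xi$.

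(b) Part (a) gives

$$(\|\xi\|^2+3\|\tilde S\|)\sin\vartheta\ge\|P_{\bar\xi}S\bar\xi\|\asymp_p\sqrt{Kq},$$

which is the lower bound. The inequality $e^{\rm T}De\ge\bar\xi^{\rm T}D\bar\xi$ gives

$$\|\xi\|^2\sin^2\vartheta\le\bar\xi^{\rm T}\tilde S\bar\xi-e^{\rm T}\tilde Se\le2\|\tilde S\|\sin\vartheta,$$

which is the upper bound.

(c) This is the transition of [5], and we include a short derivation. Put $\mathcal G=-\tilde S/\sqrt{Kq}$. When $q\to\infty$ and $q/K\to0$, its empirical spectral law converges to the semicircle law on $[-2,2]$ (Bai and Yin [3]). Together with (15), this gives $\lambda_1(\mathcal G)\to2$ in probability. By orthogonal invariance, for each $y>2$,

$$\bar\xi^{\rm T}(yI-\mathcal G)^{-1}\bar\xi\xrightarrow{p}(y-\sqrt{y^2-4})/2.$$

Let $\ell_n(x)=\lambda_1(\mathcal G+x\bar\xi\bar\xi^{\rm T})$ for $x>0$. For $y>\lambda_1(\mathcal G)$, we have $\ell_n(x)>y$ exactly when $x\bar\xi^{\rm T}(yI-\mathcal G)^{-1}\bar\xi>1$. Hence $\ell_n(x)\to\ell(x)$ in probability, where $\ell(x)=2$ for $x\le1$ and $\ell(x)=x+1/x$ for $x>1$.

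The function $\ell_n$ is convex and 1-Lipschitz. It has subgradient $\cos^2\vartheta$ at $x=\|\xi\|^2/\sqrt{Kq}$, which tends to $\tau$. Since $\ell$ is differentiable, $\cos^2\vartheta\to\ell'(\tau)=(1-\tau^{-2})_+$. □

### 7.3. Proof of the Results for Penalized Estimators

**Proof of Theorem 4.** Restricting (6) to vectors supported on $\mathcal A$ gives the same expansion with $\xi_{\mathcal A}$ and the columns $\Xi_{\mathcal A}$. So Sections 7.1 and 7.2 apply with $s$ in place of $q$. In this proof, $e$ and $h^\circ$ refer to the restricted problem.

Suppose $Q_P$ has the oracle property. By (a), (b) and (5), w.p.a.1 the active coefficients lie where the penalty is constant. Then $\hat\gamma_{\mathcal A}$ is a nonzero local minimizer of the restricted $Q_n(\hat\nu,\cdot)$. Property (c) and Theorem 3 give the stated condition on $\Lambda$.

Conversely, assume that condition. Repeat the compact minimization in Section 7.1, with $u$ supported on $\mathcal A$ and with $n\sum_j\pi_{\lambda_p}(|\beta_j|)$ added. The added term lies in $[0,3N^2]$, so Lemma 1(d) still makes the minimizer interior. Thus (8) holds, and (c) follows from Theorem 3.

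Since $\|\omega\|_\infty=O_p(\sqrt{\log s/s})$, (11) and (14) give $\|(\hat h-h_0)_{\mathcal A}\|_\infty=O_p(\sqrt{\log q})$. This proves (b), and it shows that the penalty on the active coefficients is locally constant.

For $j\notin\mathcal A$, Lemma 1 and (8) give, uniformly in $j$,

$$\frac{\partial(nQ_n)}{\partial h_j}(\hat\nu,\hat\gamma)=-2z_j+\frac{2\,\Xi_j^{\rm T}\Xi_{\mathcal A}e}{\hat x}+o_p(1).$$

Given $(\xi_{\mathcal A},\Xi_{\mathcal A})$, each $\Xi_j^{\rm T}\Xi_{\mathcal A}e$ is centered normal with variance $\|\Xi_{\mathcal A}e\|^2=O_p(K)$. Moreover $\hat x^2/\Lambda\to1$ in probability and $K/\Lambda\to0$. The largest of these derivatives is therefore $O_p(\sqrt{\log q})$.

On this scale, the slope of the penalty at zero is $\lambda_q\sqrt{n/\mathcal I}$, which is of larger order by (5). By continuity of the derivatives, setting the inactive coefficients to zero does not increase $Q_P$ near $(\hat\nu,\hat\gamma)$. Hence this point is a local minimizer of $Q_P$, and (a) holds. This proves (i).

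For (ii), apply Lemma 1(b) with $\gamma'=\tilde\gamma$ and $u=\tilde\gamma/\|\tilde\gamma\|$. The Wishart term no longer depends on $(\nu,\gamma)$. Minimize the frozen criterion plus the penalty on $\beta$ over the closure of $\mathcal N$, with $\gamma$ supported on $\mathcal A$. As before, the minimizer is interior. By Lemma 1(a), $\|\hat h_{\mathcal A}-\xi_{\mathcal A}\|\le n^{-1/8}$, and the inactive derivatives are $-2z_j+O(n^{-1/8})$. The preceding argument then gives (a)–(c). □

**Proof of Theorem 5.** By (6) and Lemma 1(c), w.p.a.1 the event $\mathcal E_n$ occurs if $\lambda_1(D)<-2n^{-1/8}$ and fails if $\lambda_1(D)>2n^{-1/8}$.

Put $y=S^{-1/2}\xi$, so that $D=S^{1/2}(yy^{\rm T}-I)S^{1/2}$. By Ostrowski's theorem on congruent matrices, $\lambda_1(D)$ equals $\|y\|^2-1$ times a factor that is at least $\lambda_{\min}(S)$.

For a nonzero vector $a$ independent of $S$, the ratio $\|a\|^2/(a^{\rm T}S^{-1}a)$ is $\chi^2_{K-q+1}$ and independent of $a$ (Muirhead [15], Theorem 3.2.12). Taking $a=\xi$ gives

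$$P\{\lambda_1(D)<0\}=P\{\chi^2_q(\Lambda)<\chi^2_{K-q+1}\}.$$

It remains to exclude small values of $|\lambda_1(D)|$. A central chi-squared variable falls in any interval of length $x$ with probability at most $\sqrt x$, as one sees by conditioning on all but one summand. Applying this to the coordinate vectors $a$ gives $\mathrm{tr}(S^{-1})\le N^5$ w.p.a.1. Applying it to $a=\xi$, and using $\chi^2_{K-q+1}\le N^2$ w.p.a.1, gives $|\|y\|^2-1|\ge N^{-4}$ w.p.a.1. Thus $|\lambda_1(D)|\ge N^{-9}\gg n^{-1/8}$, which proves the formula.

When $q=o(K)$ we have $K\to\infty$, and the two limits follow from Chebyshev's inequality. □

### 7.4. Proof of Proposition 1

Conditions (C1) and (C2) hold with $R=\Gamma=I$. On $[-1,1]$, $\eta_0$ is exactly a spline $G^{\rm T}\theta_0$ with $\|\theta_0\|=O(1)$. On the ball in (C4), the index leaves $[-1,1]$ by at most $o(1/H)$. There $\|G^{(k)}\|\le CH^{k+1/2}$ for $k\le2$, and $\|X\|\le\sqrt p$. The first two derivatives of $f_\nu$ are thus $O(H^{5/2}p)=o(N)$, which gives (C4).

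For (C5), note that

$$v_0=\big(G(U_1),\ \dot\eta_0(U_1)(-\sqrt2U_2,U_3,\dots,U_p)\big).$$

So $\mathrm{Cov}(b_0v_0)$ is block diagonal, and its second block is bounded below by a constant.

For the first block, let $g=G(U_1)^{\rm T}\theta$ with $\|\theta\|=1$. Stability of the B-spline basis gives $Eg^2\ge c$ and $|g|\le\sqrt H$. Also $c|U_1|\le|b_0|\le C|U_1|$. For small $c_1$, the event $|U_1|\le c_1/H$ carries at most half of $Eg^2$. Hence $E(b_0g)^2\ge c_2^2H^{-2}$.

If $|E(b_0g)|\le c_2/(2H)$, then $\mathrm{Var}(b_0g)\ge cH^{-2}$. Otherwise $|b_0g|\le|E(b_0g)|/2$ on $|U_1|\le c_3H^{-3/2}$, so $\mathrm{Var}(b_0g)\ge cH^{-7/2}$. Both bounds exceed $1/N$ for large $n$.

We next check the assumptions of [11], which concern the model with two active index covariates and two active linear covariates. Their (A1)–(A3), (A5), (A6) and (A9) are immediate, with any smoothness order $d$. For (A4), $E(V_i^{\rm T}V_i)$ at $\nu_0$ is block diagonal with eigenvalues bounded away from zero and infinity. Its sample version converges by Chebyshev's inequality. Choose $d$ so that $H^{-d}\le n^{-1/2}$. Then $r_n\asymp\sqrt{H/n}$, and their growth condition reduces to $H^3/\sqrt n\to0$.

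Their (A7) and (A8) concern the projection

$$a\mapsto E(\Omega_i\mid U_1)^{-1}E(\Omega_ia\mid U_1),\qquad \Omega_i=F_i\{E(F_i^{\rm T}RF_i)\}^{-1}F_i^{\rm T}.$$

This weight is unchanged by invertible transformations of the score. We may therefore take $F_i=A_iB_i^{\rm T}$, evaluated at the truth with $u=\gamma_0/\|\gamma_0\|$. Replacing $F_i$ by $\sigma_0^2B_{0i}^{\rm T}$ changes $\Omega_i$ and its derivative in $U_1$ by $O(N^Cn^{-1/2})$.

The resulting weight is even in $Z_i$ and in $U_2$. It dominates $N^{-C}Z_iZ_i^{\rm T}$, so its conditional mean dominates $N^{-C}I$. Hence the projections of the columns of $Z_i$ and of $\dot\eta_0(U_1)U_2\mathbf 1$ are $O(N^Cn^{-1/2})$, together with their derivatives. Functions of $U_1$ are their own projections. Thus (A7) holds with $d'=1$, and (A8) follows from (A4).

In case (i), $K=H+1$ and $\Lambda\asymp\sqrt K$. An $r_n$-consistent estimator lies in $\mathcal N$ w.p.a.1. If $\hat\gamma\ne0$, Theorem 2(ii) gives the claim. If $\hat\gamma=0$, the error is $\|\gamma_0\|$, which has the same order.

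In case (ii), the tuning conditions of [11] reduce to $H/\sqrt n\ll\lambda_p\ll1$ and $H/\sqrt n\ll\lambda_q\ll\gamma_{01}$, and both hold. An $r_n$-consistent local minimizer of $Q_P$ would have both linear coefficients in the constant region of the penalty. So $\hat\gamma$ would be a nonzero local minimizer of $Q_n(\hat\nu,\cdot)$. Here $K\asymp H^6$ and $\Lambda\asymp\sqrt K$. Theorem 2(ii) then gives an error of order $H^{3/2}/\sqrt n\gg r_n$, a contradiction. □
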